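# Generalizing Causal Effects from Randomized Controlled Trials When No Dataset Contains the Separating Set

Claude

*Autonomous unpublished manuscript*

## Abstract

To carry a treatment effect from a Randomized Controlled Trial (RCT) to a target population, one adjusts for a separating set of covariates. Li et al. (2025) showed that, given a shadow variable, it is enough for one dataset to contain this set. We remove that requirement. Each separating variable must be recorded somewhere, but the variables need never be recorded together. Our identification theorem is nonparametric and allows continuous covariates and any number of datasets. It needs no outcomes from the target population. It relies on a bridge condition that holds automatically in the earlier settings and can be met in the new one using the trial outcome itself. We show that completeness assumptions alone cannot replace this condition. For discrete data, we give a necessary and sufficient condition for identification and a root-$N$ estimator.

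## 1. Introduction

The participants in an RCT often differ from the population that will receive the treatment. The Target population Average Treatment Effect (TATE) can still be recovered by adjusting for a *separating set*, given which the treatment effect is the same in both populations (Cole & Stuart, 2010; Egami & Hartman, 2021). The classical result needs this set in both datasets.

Li et al. (2025, Theorem 3.3) weaken this requirement with a *shadow variable*, whose law given the other covariates is the same in each environment. In their Setting 1, the RCT records the whole separating set. In their Setting 2, the target data do. In either case, the complete dataset reveals how the shadow variable depends on the covariates, and this relation is inverted in the other dataset.

That argument needs complete records, which independently designed studies often do not provide. We therefore study **Setting 3**, in which no dataset is complete. For example, an HIV trial may record CD4 count but not housing status, while a registry records housing status but not CD4 count. Both variables may modify the effect, interact, and differ between the populations. Both studies record a routine clinical panel, but its dependence on the two variables jointly is observed nowhere.

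We show that this dependence can be recovered anyway. Each dataset restricts it along the coordinates that the dataset records, and together these restrictions can determine it. Our contributions are as follows:

- We identify the TATE when the separating set is scattered across datasets (Theorem 3.5). Settings 1 and 2 are the special case in which one dataset covers the set. We also show that Setting 2 needs a hypothesis that was left unstated.
- We give concrete sufficient conditions. With a binary modifier recorded only in the target data, the treatment effect itself supplies the missing information. Continuous modifiers can be missing on both sides (Corollaries 3.9 and 3.10).
- We prove that completeness alone does not suffice in Setting 3 (Theorem 4.1). For discrete data, we determine exactly when the TATE is identified (Theorem 4.2).

Appendix A discusses related work.

## 2. Preliminaries

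### 2.1. Problem Formulation

There are $K$ environments, with laws $P_k$ and expectations $\mathbb E_k$. Two distinct indices, $R$ and $O$, denote the RCT and the target population. All variables take values in standard Borel spaces.

The covariates are $X=(U,Z,C)$. Every dataset records the shadow variable $Z$ and the other common covariates $C$. Dataset $k$ records only the part $U_{I_k}$ of $U=(U_1,\dots,U_d)$, along with further variables $V_k$. The vector $V_R$ includes the binary treatment $T$ and the outcome $Y$. The other $V_k$ may be empty. The potential outcomes $Y(0),Y(1)$ are integrable.

**Definition 2.1. (TATE.)** $\tau=\mathbb E_O[Y(1)-Y(0)]$.

A *model* is a collection $P=(P_k)$. A quantity is *identified* if it agrees in any two models that satisfy the stated assumptions and give every dataset the same law.

We assume that the laws of $C$ are mutually absolutely continuous, and we impose all assumptions conditionally on $C$. The target law of $C$ is observed, so it suffices to identify the TATE given almost every value of $C$. We therefore suppress $C$.

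### 2.2. TATE Identifiability Conditions

**Assumption 2.2. (Randomization.)** In the RCT, $Y=Y(T)$, the treatment is independent of $(X,Y(0),Y(1))$, and $e=P_R(T=1)\in(0,1)$.

Define
$$D=\Big(\frac Te-\frac{1-T}{1-e}\Big)Y,\qquad \theta(U,Z)=\mathbb E_R[D\mid U,Z]=\mathbb E_R[Y(1)-Y(0)\mid U,Z].$$

**Assumption 2.3. (Positivity.)** The laws of $U$ in the different environments are mutually absolutely continuous.

We write $w(u)$ for the density of the target law of $U$ with respect to its RCT law.

**Assumption 2.4. (Separation.)** $\mathbb E_O[Y(1)-Y(0)\mid U,Z]=\theta(U,Z)$.

**Assumption 2.5. (Shadow variable.)** The law of $Z$ given $U$ is the same kernel $\kappa$ in every environment.

We write $\kappa\psi(u)=\mathbb E[\psi(Z)\mid U=u]$.

**Assumption 2.6. (Completeness.)** If $h(U)$ is $P_k$-integrable and $\mathbb E_k[h(U)\mid Z]=0$, then $h(U)=0$ almost surely.

Equivalently, a finite signed measure $\nu$ that is absolutely continuous with respect to the law of $U$ is determined by the integrals $\int\kappa\psi\,d\nu$ for bounded $\psi$. The assumption therefore does not depend on $k$.

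In this notation, Theorem 3.3 of Li et al. (2025) asserts identification when the RCT records all of $U$ (Setting 1), or when the target data record all of $U$ together with $(T,Y)$ (Setting 2). Their observability assumption is worded variable by variable, but their settings and their proof place all the variables in one dataset.

Two points need care. First, they invoke the square-integrable completeness condition of Miao et al. (2024), which presupposes square-integrable selection odds. We use the integrable version and need no such moment condition.

Second, their proof in Setting 2 reads the law of $Y(t)$ given $X$ from the target data. This requires those data to be unconfounded, and some hypothesis of this kind is unavoidable.

**Proposition 2.7.** *In Setting 2, Assumptions 2.2–2.6 do not identify $\tau$. This holds even if all variables are binary and the law of $(Y(0),Y(1))$ given $X$ is the same in both environments.*

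The proof is in Appendix B.

## 3. Extended TATE Identifiability Conditions

**Assumption 3.1. (Coverage of the separating set.)** For some $L\le K$, $I_1\cup\dots\cup I_L=\{1,\dots,d\}$.

Let $A_k$ be the block of coordinates recorded in dataset $k$ and in no earlier dataset, so that $U=(A_1,\dots,A_L)$. Settings 1 and 2 have $L=1$.

**Definition 3.2. (Excluded variables and weights.)** For each dataset we specify a family $\mathcal W_k$ of integrable functions of its record, including the constant 1, and assume that
$$\mathbb E_k[W\mid U,Z]=\mathbb E_k[W\mid U]\qquad(W\in\mathcal W_k).$$
These are its *excluded variables*. A *weight* in dataset $k$ is an integrable finite sum $\omega=\sum_j f_j(U_{I_k})W_j$ with $W_j\in\mathcal W_k$.

The numbering of the datasets and the families $\mathcal W_k$ are fixed as part of the assumptions. The choice $\mathcal W_k=\{1\}$ assumes nothing. Including $D$ in $\mathcal W_R$ says that $Z$ does not modify the mean effect given $U$. If $V_k$ is independent of $Z$ given $U$, we may include all integrable functions of $(U_{I_k},V_k)$. Excluded variables may differ across datasets and may depend arbitrarily on the outcome.

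Every weight satisfies the same exclusion, as one sees by restricting to the events $\{\max_j|f_j|\le M\}$. Define the signed measure $\nu_{k,\omega}(du)=\mathbb E_k[\omega\,1\{U\in du\}]$. Then, for bounded $\psi$,
$$\mathbb E_k[\omega\,\psi(Z)]=\int\kappa\psi\,d\nu_{k,\omega}.\tag{1}$$

**Assumption 3.3. (Access to the conditional effect.)** A specified one of the following holds:

- (i) The RCT records all of $U$.
- (ii) $D\in\mathcal W_R$.
- (iii) The target data record $(U,Z,T,Y)$, with $Y=Y(T)$, and treatment there is unconfounded and has overlap given $(U,Z)$.

Case (i) is Setting 1, and case (iii) is Setting 2 with its missing hypothesis supplied. Case (ii) is the one used in Setting 3. It also covers Setting 2 without any target outcomes.

Let $\lambda_k$ be the observed law of $A_k$ in dataset $k$. Let $\mathcal G_k$ be a class of bounded functions of $A_k$ that contains 1. We call $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_L$ a *total family* if, for each $k$, no nonzero element of $L^1(\lambda_k)$ is orthogonal to all of $\mathcal G_k$. Indicator functions give one example. Sines and cosines of linear forms give another.

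**Assumption 3.4. (Bridge condition.)** For some total family $\mathcal G$, at least one of the following holds. We need not know which.

**(a) Reweighting.** For every $g\in\mathcal G$ there are weights $\omega_k$ in datasets $k=1,\dots,L$, with $\omega_L=1$, such that for all bounded $\psi$ and all $k<L$,
$$\mathbb E_k[\omega_k\psi(Z)]=\mathbb E_{k+1}[g_{k+1}(A_{k+1})\,\omega_{k+1}\psi(Z)].\tag{2}$$

**(b) Imputation.** For every $g\in\mathcal G$ there is a bounded $\psi_g$ with $\kappa\psi_g=g_1\cdots g_L$. In addition, for each $k<L$ and each bounded $h$,
$$\mathbb E_k[W h(U)\mid A_1,\dots,A_k]=0\ \text{ for all }W\in\mathcal W_k\quad\Longrightarrow\quad h(U)=0.\tag{3}$$

Condition (a) involves only observed laws. **It is vacuous when $L=1$**, so Assumption 3.4 adds nothing in Settings 1 and 2. Implication (3) is automatic for $k=L$, by taking $W=1$. In particular, dataset $L$ needs no nonconstant excluded variable for either route.

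**Theorem 3.5. (TATE identifiability without a complete dataset.)** *Under Assumptions 2.2–2.6, 3.1, 3.3 and 3.4, the kernel $\kappa$, the law of $(U,Z)$ in every environment, and the conditional effect $\theta$ are identified. Hence the TATE is identified as*
$$\tau=\iint\theta(u,z)\,\kappa(dz\mid u)\,\nu_{O,1}(du).\tag{4}$$

*Proof.* Let $P$ and $P'$ satisfy the assumptions and have the same observed laws. We use three lemmas, proved in Appendix C.

**Lemma 3.6.** *Let $\sigma$ be a finite signed measure such that, for each $k$, the $A_k$-marginal of $|\sigma|$ is absolutely continuous with respect to $\lambda_k$. Let $j\le L$. If $\int g_1\cdots g_j\,d\sigma=0$ for all $g$ in a total family, then the $(A_1,\dots,A_j)$-marginal of $\sigma$ is zero.*

By positivity, the marginal condition holds for every $\nu_{k,\omega}$ in either model. It also holds for their differences and for their products with bounded functions.

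**Step 1.** Identification of $\kappa$ and of the null sets of $U$.

**Step 1.1.** Suppose that one of the two models satisfies (a). Then both do, with the same family and the same weights, because (a) concerns only observed laws.

**Lemma 3.7.** *Under (a), for all $g\in\mathcal G$ and all bounded $\psi$,*
$$\mathbb E_L[g_1\cdots g_L\,\psi(Z)]=\mathbb E_1[g_1(A_1)\,\omega_1\psi(Z)].$$

The right side is observed. By Lemma 3.6, the measures $\mathbb E_L[\psi(Z)1\{U\in du\}]$ agree in the two models. Thus $(U,Z)$ has the same law under $P_L$ and $P'_L$. This identifies $\kappa$ and the null sets.

**Step 1.2.** Otherwise both models satisfy (b). Take $\mathcal G$ and $(\psi_g)$ from $P$, choosing $\psi_{(1,\dots,1)}=1$. Write $g[k]$ for $g$ with its $k$th entry replaced by 1. The next lemma shows that imputation functions can be recognized without any complete record.

**Lemma 3.8.** *Suppose that (3) holds, and let $(\psi_g)_{g\in\mathcal G}$ be bounded functions with $\psi_{(1,\dots,1)}=1$. Then $\kappa\psi_g=g_1\cdots g_L$ for all $g$ if and only if*
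$$\mathbb E_k\big[W\{\psi_g(Z)-g_k(A_k)\psi_{g[k]}(Z)\}\,\big|\,U_{I_k}\big]=0\tag{5}$$
*for all $g\in\mathcal G$, $k\le L$ and $W\in\mathcal W_k$.*

Equations (5) involve only observed laws. They hold under $P$, so they hold under $P'$, and hence $\kappa'\psi_g=g_1\cdots g_L$ as well. By (1),
$$\int g_1\cdots g_L\,d\nu_{k,W}=\mathbb E_k[W\psi_g(Z)]=\int g_1\cdots g_L\,d\nu'_{k,W}.$$
Lemma 3.6 gives $\nu_{k,W}=\nu'_{k,W}$ for all $k$ and $W$. In particular, the null sets agree.

Now fix a bounded $\psi$ and put $h=\kappa\psi-\kappa'\psi$. Apply (1) in both models to the weight $f(A_1)W$, with $f$ bounded and $W\in\mathcal W_1$. This gives $\int f h\,d\nu_{1,W}=0$. By (3) with $k=1$, we have $h=0$ almost surely. Hence $\kappa=\kappa'$ almost everywhere.

**Step 2.** Identification of the covariate laws.

By Step 1, the difference $\nu_{k,\omega}-\nu'_{k,\omega}$ is absolutely continuous with respect to the law of $U$. By (1), it annihilates every $\kappa\psi$. Completeness makes it zero. Taking $\omega=1$ identifies the law of $U$, and hence of $(U,Z)$, in every environment.

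**Step 3.** Identification of $\theta$.

In case (i), $\theta=\mathbb E_R[D\mid U,Z]$ is observed. In case (ii), $\theta$ depends only on $u$ and equals $d\nu_{R,D}/d\nu_{R,1}$, which Step 2 identifies. In case (iii),
$$\theta=\mathbb E_O[Y\mid U,Z,T=1]-\mathbb E_O[Y\mid U,Z,T=0].$$
Assumptions 2.3–2.5 then give (4). $\square$

The two corollaries below concern Setting 3 with $U=(A,B)$. The RCT is dataset 1 and records $A$. The target data are dataset 2 and need record only $(B,Z)$. We maintain Assumptions 2.2–2.5. Both proofs are in Appendix D.

**Corollary 3.9. (A discrete variable missing from the RCT.)** *Let $A$ be arbitrary and let $B$ have $m$ levels. Suppose that $Z$ is complete, $w$ is bounded, and $D\in\mathcal W_R$. Suppose also that, for some $W_1,\dots,W_m\in\mathcal W_R$, the matrices*
$$\Gamma(a)=\big(\mathbb E_R[W_j\mid A=a,B=b]\big)_{b,j}$$
*have uniformly bounded inverses. Then Assumption 3.4(a) holds, and $\tau$ is identified.*

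*For binary $B$, the variables $1$ and $D$ suffice if $\theta$ is bounded and $|\theta(a,1)-\theta(a,0)|$ is bounded away from zero.*

**Corollary 3.10. (Continuous variables missing on both sides.)** *Let $U\in\mathbb R^d$ and $Z=f(\Lambda U+\varepsilon)$, where $f$ is injective and $\Lambda$ has full column rank. In the RCT, let $Y(1)=\mu(A,B)+\eta$ with each $\mu(a,\cdot)$ injective. Let the bounded functions of $(T,Y)$, and $D$, be excluded variables. Suppose that $\varepsilon$ and $\eta$ are each independent of $U$ and have characteristic functions without zeros.*

*Then Assumptions 2.6 and 3.4(b) hold, and $\tau$ is identified. The Borel maps $f$ and $\mu$, the matrix $\Lambda$, and all the distributions may be unknown.*

## 4. Necessity of the Identifiability Conditions

### 4.1. Completeness Alone Is Not Enough

When $L=1$, completeness suffices. One might hope that, in general, it would suffice for both $Z$ and the excluded variables to be complete. This fails as soon as one variable takes infinitely many values.

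**Theorem 4.1.** *Let the RCT record a binary $A$, and let the target data record $B\in\mathbb N$. For any $\alpha,\alpha'\in(0,1)$, there are two models with the same observed laws whose TATEs are $\alpha$ and $\alpha'$. Both satisfy Assumptions 2.2–2.6, 3.1 and 3.3(ii). Both also satisfy (3), even for integrable $h$.*

The proof is in Appendix E.

### 4.2. An Exact Condition for Discrete Data

Let $U$ range over a finite product set $\mathcal U$, with every value having positive probability. Let $\mathcal W_k=\{W_{k1},\dots,W_{kr_k}\}$, where $W_{k1}=1$ and $W_{R2}=D$. We consider all such models that satisfy Assumptions 2.2–2.6. Neither coverage nor the bridge condition is assumed. We say that $\tau$ is *identified at $P$* if every such model with the observed laws of $P$ has the same TATE.

Put $x_{kj}(u)=\mathbb E_k[W_{kj}1\{U=u\}]$, and abbreviate $p=x_{R1}$, $v=x_{R2}$ and $q=x_{O1}$. Then $w=q/p$, $\theta=v/p$ and $\tau=\sum_u q(u)v(u)/p(u)$.

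A *cell* of dataset $k$ is the set of all $u$ with a given recorded part $u_{I_k}$. For $u\in\mathcal U$, define
$$\mathcal N_u=\Big\{h\in\mathbb R^{\mathcal U}:\ \sum_{u'\in F}h(u')x_{kj}(u')=0\ \text{ for all }k,j\text{ and all cells }F\not\ni u\text{ of dataset }k\Big\}.$$
This space contains the indicator $1_u$. Define three linear forms:
$$\begin{aligned}
\beta_u(h)&=\mathbb E_R[h(U)\{w(U)-w(u)\}],\\
\gamma_u(h)&=\mathbb E_R[h(U)\{\theta(U)-\theta(u)\}],\\
\delta_u(h)&=\mathbb E_R[h(U)\{w(U)-w(u)\}\{\theta(U)-\theta(u)\}].
\end{aligned}$$

For the converse we exclude boundary cases. Call $P$ *interior* if $Z$ has finite range and the following hold:

- In environment $k$, the remaining variables are functions of a vector $\xi$ with finite range $\Xi_k$ that includes the potential outcomes. In the RCT, $V_R$ may also depend on $T$, which is independent of $(U,Z,\xi)$.
- Every triple $(u,z,\xi)$ has positive probability.
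- The $W_{kj}$ are functions of $V_k$. They are linearly independent on $\Xi_k$, after averaging over $T$ in the RCT.
- Two points of $\Xi_O$ have the same $V_O$ and different values of $Y(1)-Y(0)$. That is, the target data do not reveal individual effects.

**Theorem 4.2. (Exact TATE identifiability condition.)** *Suppose that, for every $u$, the form $\delta_u$ vanishes on $\mathcal N_u$, and at least one of $\beta_u$ and $\gamma_u$ vanishes on $\mathcal N_u$. Then $\tau$ is identified at $P$. If $P$ is interior, this condition is also necessary.*

The proof is in Appendix F. The condition holds in particular when $\mathcal N_u=\operatorname{span}(1_u)$ for every $u$. More generally, it is a local form of the rule that only shifted effect modifiers matter.

**Corollary 4.3.** *Let $P$ be interior.*

1. *Suppose that no dataset distinguishes $u$ from $u'$, while $w(u)\ne w(u')$ and $\theta(u)\ne\theta(u')$. Then $\tau$ is not identified at $P$, however many excluded variables there are.*
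2. *Let $K=2$ and $U=(A,B)$, with $m_A,m_B\ge2$ levels. Let the RCT record $A$ and have $r\ge2$ excluded variables. Let the target data record $B$ and have $s\ge1$. Outside a Lebesgue-null set of arrays $(x_{kj})$ with $\sum p=\sum q=1$, the TATE is identified at $P$ if and only if*
$$\frac{r-1}{m_B-1}+\frac{s-1}{m_A-1}\ge1.\tag{6}$$

The proof is in Appendix G. Part 1 shows that coverage cannot be dropped. Part 2, with $r=2$ and $s=1$, shows that the last statement of Corollary 3.9 does not extend to three levels.

## 5. Two-Stage TATE Estimation

In the setting of Section 4.2, suppose that $Z$ has $|\mathcal U|$ levels and that $\mathcal N_u=\operatorname{span}(1_u)$ for all $u$. Let $\hat{\mathbb E}_k$ denote the sample mean in dataset $k$.

**(Stage I.)** Compute a least-squares solution $\hat\ell$ of the linear system
$$\sum_u\ell_u(z)=1\quad\text{for all }z,\qquad \hat{\mathbb E}_k[W_{kj}\,\ell_u(Z)\,1\{U\in F\}]=0.$$
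The second set of equations runs over all $u,k,j$ and all cells $F\not\ni u$ of dataset $k$. All its coefficients are observed.

**(Stage II.)** Set
$$\hat\tau=\sum_u\hat{\mathbb E}_O[\hat\ell_u(Z)]\,\frac{\hat{\mathbb E}_R[D\,\hat\ell_u(Z)]}{\hat{\mathbb E}_R[\hat\ell_u(Z)]}.$$

**Theorem 5.1.** *Suppose that the datasets are independent i.i.d. samples whose shares of the total size $N$ have positive limits, and that the $W_{kj}$ have finite variances. Then $\sqrt N(\hat\tau-\tau)$ converges in law to a centered normal distribution.*

The proof is in Appendix H.

## 6. Conclusion

A separating set need not be recorded in any single dataset. Under the bridge condition, one shadow variable links its parts and identifies the TATE, and the trial outcome can supply the additional information this requires.

Our results still require completeness of the shadow variable. For continuous covariates, the bridge condition is sufficient and cannot simply be deleted, but we do not claim that it is necessary. Estimation with continuous covariates and empirical evaluation remain to be done.

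## References

- Allman, E. S., Matias, C., and Rhodes, J. A. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.
- Carroll, R. J., Chen, X., and Hu, Y. Identification and estimation of nonlinear models using two samples with nonclassical measurement errors. *Journal of Nonparametric Statistics*, 2010.
- Chen, H., Simchi-Levi, D., and Xiong, R. AI-generated measurements for identification and inference with missing data: A weak shadow variable approach. arXiv:2602.16061, 2026.
- Cole, S. R. and Stuart, E. A. Generalizing evidence from randomized clinical trials to target populations: The ACTG 320 trial. *American Journal of Epidemiology*, 2010.
- Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. Semiparametric proximal causal inference. *JASA*, 2024.
- d'Haultfoeuille, X. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 2010.
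- Edmonds, J. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards B*, 1967.
- Egami, N. and Hartman, E. Covariate selection for generalizing experimental results. *JRSS A*, 2021.
- Hall, P. On representatives of subsets. *Journal of the London Mathematical Society*, 1935.
- Hu, Y. and Schennach, S. M. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.
- Koopmans, T. C. and Reiersøl, O. The identification of structural characteristics. *Annals of Mathematical Statistics*, 1950.
- Li, B., Wang, Y., Wu, A., Ma, M., Xiong, R., and Kuang, K. Generalizing causal effects from randomized controlled trials to target populations across diverse environments. *ICML*, 2025.
- Li, W., Miao, W., and Tchetgen Tchetgen, E. Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. *JRSS B*, 2023.
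- Miao, W., Geng, Z., and Tchetgen Tchetgen, E. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.
- Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E., and Geng, Z. Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. *ACM/IMS Journal of Data Science*, 2024.
- Su, Z., Rytgaard, H. C., Ravn, H., and Eriksson, F. Proximal indirect comparison. *Biometrika*, 2026.
- Zhao, H. and Wang, T. Augmented transfer regression learning for completely missing covariates. arXiv:2605.04469, 2026.
- Zhou, Y. Transporting treatment effects with unobserved effect modifiers using aggregate trial data. arXiv:2612.45144, 2026.

## A. Related Work

Identification by inverting a complete shadow relation, used in Step 2, goes back to d'Haultfoeuille (2010) and Miao et al. (2024). Li et al. (2025) applied it to the TATE. Li, Miao and Tchetgen Tchetgen (2023) replace completeness by a condition specific to the estimand, and Chen et al. (2026) give sharp bounds without it. Zhao and Wang (2026) instead assume that the law of the missing covariates given the observed variables is invariant. All of these works start from complete records. We keep completeness and remove the need for such records.

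Other methods allow modifiers that are recorded nowhere. Su et al. (2026) require a second proxy in the trial that is conditionally independent of the first and does not modify the effect given the latent variables and covariates. Zhou (2026) uses variation across several trials. Our result needs one trial and one shadow variable, and the excluded variable may be the outcome itself. Latent variable identification from three conditionally independent measurements (Hu & Schennach, 2008; Allman et al., 2009), or from two mismeasured samples with a common outcome law (Carroll et al., 2010), also uses structure that we do not assume.

The two routes in Assumption 3.4 are modeled on the two kinds of bridge function in proximal causal inference (Miao et al., 2018; Cui et al., 2024). What is new here is the chaining (2) and the calibration (5) across datasets that record different blocks. The special case $\mathcal N_u=\operatorname{span}(1_u)$ of Theorem 4.2 is an instance of the classical rank condition for identification from prescribed zeros (Koopmans & Reiersøl, 1950).

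## B. Proof of Proposition 2.7

Let $U$ be Bernoulli with mean $1/4$ in the RCT and $1/2$ in the target population. In both, let the binary variable $Z$ equal $U$ with probability $3/4$ given $U$, so that $Z$ is complete. For $|t|<1/4$, set $Y(0)=0$ and let $Y(1)$ be binary with
$$P(Y(1)=1\mid U,Z)=\tfrac12+tZ(2U-1).$$
Since $P_R(U=1\mid Z=1)=1/2$, we have $P_R(Y(1)=1\mid Z)=1/2$ for every $t$.

In the target population, assign treatment by
$$P_O(T=1\mid U,Z,Y(1)=y)=\frac1{4P(Y(1)=y\mid U,Z)}\in(0,1).$$
Given $(U,Z)$, the pair $(T,Y)$ then equals $(1,1)$, $(1,0)$ and $(0,0)$ with probabilities $1/4$, $1/4$ and $1/2$. Neither observed law depends on $t$, but $\tau=1/2+t/4$. $\square$

## C. Proofs of Lemmas 3.6–3.8

**Proof of Lemma 3.6.** Fix $g_2,\dots,g_j$. The $A_1$-marginal of $g_2\cdots g_j\,\sigma$ has a density in $L^1(\lambda_1)$ that is orthogonal to $\mathcal G_1$, so it vanishes. Thus $g_1$ may be replaced by any indicator function of $A_1$. Repeat this argument for $g_2,\dots,g_j$ in turn. The $(A_1,\dots,A_j)$-marginal then vanishes on all measurable rectangles, and hence everywhere. $\square$

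**Proof of Lemma 3.7.** By (1), equation (2) says that
$$\int\kappa\psi\,d\nu_{k,\omega_k}=\int\kappa\psi\;g_{k+1}\,d\nu_{k+1,\omega_{k+1}}$$
for all bounded $\psi$. Positivity and completeness give $\nu_{k,\omega_k}=g_{k+1}\nu_{k+1,\omega_{k+1}}$. Iterating gives $\nu_{1,\omega_1}=g_2\cdots g_L\,\nu_{L,1}$. Integrate $g_1\,\kappa\psi$ against both sides. $\square$

**Proof of Lemma 3.8.** Put $\phi_g=\kappa\psi_g$. By (1), equation (5) is equivalent to
$$\int f(u_{I_k})\,(\phi_g-g_k\phi_{g[k]})\,d\nu_{k,W}=0\quad\text{for all bounded }f.\tag{7}$$
If $\phi_g=g_1\cdots g_L$ for all $g$, the integrand is zero.

Conversely, assume (7). Write $g^{>k}=(1,\dots,1,g_{k+1},\dots,g_L)$. We prove by induction on $k$ that
$$\phi_g=g_1\cdots g_k\,\phi_{g^{>k}}\quad\text{for all }g.\tag{8}$$
This is trivial for $k=0$. Assume it for $k-1$, and apply it to both $g$ and $g[k]$. This gives
$$\phi_g-g_k\phi_{g[k]}=g_1\cdots g_{k-1}\,h,\qquad h=\phi_{g^{>k-1}}-g_k\phi_{g^{>k}}.$$
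The bounded function $h$ does not depend on the choice of $g_1,\dots,g_{k-1}$. Vary these functions in (7), and let $f$ range over $\mathcal G_k$. Lemma 3.6, applied to $h\,\nu_{k,W}$, gives
$$\mathbb E_k[Wh(U)\mid A_1,\dots,A_k]=0\quad\text{for every }W\in\mathcal W_k.$$
By (3), $h=0$ almost surely in environment $k$, and so in every environment by positivity. This proves (8) for $k$. Finally, take $k=L$ and use $\phi_{(1,\dots,1)}=1$. $\square$

## D. Proofs of Corollaries 3.9 and 3.10

**Corollary 3.9.** Take $\mathcal G_1$ and $\mathcal G_2$ to be all indicator functions. For $g_2\in\mathcal G_2$, define
$$f(a)=\Gamma(a)^{-1}\big(g_2(b)w(a,b)\big)_b,\qquad \omega_1=\sum_jf_j(A)W_j.$$
The $f_j$ are bounded, so $\omega_1$ is a weight. It satisfies $\mathbb E_R[\omega_1\mid U]=g_2(B)w(U)$, which gives (2).

For binary $B$ and $(W_1,W_2)=(1,D)$, the matrix $\Gamma(a)$ has bounded entries and determinant $\theta(a,1)-\theta(a,0)$. Its inverse is therefore uniformly bounded. $\square$

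**Corollary 3.10.** Let $\mathcal G_1$ and $\mathcal G_2$ consist of sines and cosines of linear forms. Write $\chi_\varepsilon$ and $\chi_\eta$ for the characteristic functions. Given $t\in\mathbb R^d$, choose $s$ with $\Lambda^\top s=t$. An injective Borel map has a Borel image and a Borel inverse on that image. Hence
$$\psi(z)=\exp\{is^\top f^{-1}(z)\}/\chi_\varepsilon(s)$$
is bounded and measurable, and $\kappa\psi(u)=e^{it^\top u}$. Real linear combinations of real and imaginary parts give every product $g_1g_2$. Uniqueness of Fourier transforms also gives Assumption 2.6.

To verify (3), take $W$ to be the real and imaginary parts of $Te^{itY}$. The hypothesis of (3) gives
$$\chi_\eta(t)\,\mathbb E_R\big[e^{is^\top A+it\mu(A,B)}h(U)\big]=0\quad\text{for all }s,t.$$
Thus $\mathbb E_R[h(U)\mid A,\mu(A,B)]=0$. The map $(a,b)\mapsto(a,\mu(a,b))$ is injective and Borel, so $h(U)=0$. $\square$

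## E. Proof of Theorem 4.1

We use a back-and-forth construction. View $\mathcal U=\{0,1\}\times\mathbb N$ as two rows and infinitely many columns, and write $\langle g,x\rangle=\sum_ug(u)x(u)$. Let $p$ be a positive probability mass function with $p(0,b)\propto2^{-b}$ and $p(1,b)\propto3^{-b}$. Let $p_a$ equal $p$ on row $a$ and zero elsewhere. Define
$$Hg(b)=(1-\alpha)g(0,b)+\alpha g(1,b),\qquad n_b=\alpha1_{(0,b)}-(1-\alpha)1_{(1,b)}.$$
Then $Hn_b=0$. Define $H'$ and $n'_b$ in the same way using $\alpha'$.

**Step 1. Two lists.** We build a list of pairs $(x_i,x_i')$ of summable functions, with the two members of each pair supported on the same row. We also build a list of pairs $(g_j,g_j')$ of bounded functions. The first list starts with $(p_0,p_0),(p_1,p_1)$, and the second with $(1,1)$. All later entries have finite support.

We maintain three properties, all true at the start:

- **(P1)** $\langle g_j,x_i\rangle=\langle g_j',x_i'\rangle$ and $Hg_j=H'g_j'$ for all $i,j$.
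- **(P2)** The sequences $(\langle n_b,x_i\rangle)_b$ are linearly independent, and so are the sequences $(\langle n'_b,x'_i\rangle)_b$.
- **(P3)** On each row, the $g_j$ are linearly independent, and so are the $g_j'$.

Fix $u=(a,b)$ and $\eta>0$. Call a column *fresh* if it avoids $u$ and the supports of all finitely supported functions chosen so far.

*Appending an $x$ close to $1_u$.* By (P3), there is a finitely supported $y'$ on row $a$ with $\langle g'_j,y'\rangle=g_j(u)$ for all $j$. Choose distinct fresh columns $b_1,b_2$, and put
$$\sigma=\eta\min\{p(a,b_1),p(a,b_2)\}\,(1_{(a,b_1)}-1_{(a,b_2)}).$$
Append $(1_u+\sigma,\ y'+\sigma)$. Since $\sigma$ annihilates all $g_j$ and $g_j'$, (P1) persists.

For (P2), consider a linear relation in either list of sequences. The distant columns force the coefficients of $p_0$ and $p_1$ to vanish. Column $b_1$ then forces the new coefficient to vanish. The remaining coefficients vanish by the previous (P2).

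*Appending a $g$ close to $1_u$.* Choose a finitely supported $f'$ with $H'f'=H1_u$. By (P2), we can add a finite combination of the $n'_b$ so that $\langle f',x_i'\rangle=x_i(u)$ for all $i$.

On three fresh columns, choose a nonzero combination $\sigma$ of the $n_b$ that annihilates $p_0$ and $p_1$ and has $\|\sigma\|_\infty\le\eta$. Choose $\sigma'$ likewise from the $n_b'$. Append $(1_u+\sigma,\ f'+\sigma')$. Then (P1) persists.

On either row, the old functions are constant across the columns that were fresh, while the new functions are not. Hence (P3) persists.

Both operations also work with the primed and unprimed objects exchanged. Perform all four operations, one after another, for every $u$ and every $\eta\in\{1,1/2,1/3,\dots\}$. Index each resulting list by $1,2,\dots$.

**Step 2. The models.** Choose $c_j,d_i>0$ such that, everywhere,
$$c_j\max(|g_j|,|g_j'|)<1,\qquad d_i\max(|x_i|,|x_i'|)<p.$$
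Define the shadow kernel and an additional RCT covariate $V$ by
$$\kappa\big((j,\pm)\mid u\big)=2^{-j-1}\{1\pm c_jg_j(u)\},\qquad P_R\big(U=u,V=(i,\pm)\big)=2^{-i-1}\{p(u)\pm d_ix_i(u)\}.$$
Make $Z$ and $V$ independent given $U$, and let $T$ be an independent fair coin. In the target population, give $B$ a fixed positive law, and let $A$ be independent of $B$ and Bernoulli with mean $\alpha$. In both environments, set $Y(0)=0$ and $Y(1)=A$. Let $\mathcal W_R$ consist of $D$ and the bounded functions of $V$, and let $\mathcal W_O=\{1\}$. Define $P'$ in the same way from the primed objects.

The RCT probabilities of $(A,V,Z)$ are fixed linear combinations of the pairings in (P1). The target probabilities of $Z$ given $B$ depend only on the $Hg_j$. The observed laws therefore agree, while the TATEs are $\alpha$ and $\alpha'$.

**Step 3. Completeness.** Suppose that a summable $\nu$ annihilates every $\kappa\psi$. Then it annihilates every $g_j$. Hence $|\nu(u)|\le\eta\|\nu\|_1$ for every $u$ and arbitrarily small $\eta$, so $\nu=0$.

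Suppose next that $h$ is integrable and $\mathbb E_R[h(U)\mid A,V]=0$. Then $\langle h,x_i\rangle=0$ for every $i$. Hence $|h(u)|\le\eta\,\mathbb E_R|h(U)|$ for arbitrarily small $\eta$, so $h=0$.

The same arguments apply to $P'$. The remaining assumptions hold by construction. $\square$

## F. Proof of Theorem 4.2

**Step 1. A bias identity.** Let $(g_u)_{u\in\mathcal U}$ be functions on $\mathcal U$ with $\sum_ug_u=1$. Put $x'_{kj}(u)=\langle g_u,x_{kj}\rangle$, and suppose that $p'>0$. Then
$$q'(u)=\beta_u(g_u)+w(u)p'(u),\qquad v'(u)=\gamma_u(g_u)+\theta(u)p'(u),$$
$$\mathbb E_R[g_uw\theta]=\delta_u(g_u)+\theta(u)\beta_u(g_u)+w(u)\gamma_u(g_u)+w(u)\theta(u)p'(u).$$
The last expression sums over $u$ to $\tau$. With $\tau'=\sum_uq'(u)v'(u)/p'(u)$, subtraction gives
$$\tau'-\tau=\sum_u\Big\{\frac{\beta_u(g_u)\gamma_u(g_u)}{p'(u)}-\delta_u(g_u)\Big\}.\tag{9}$$

**Step 2. Sufficiency.** Let $P'$ have the same observed laws as $P$. By completeness, the functions $\kappa'\psi$ with $\psi$ bounded span $\mathbb R^{\mathcal U}$. Choose bounded $\ell_u$ with $\kappa'\ell_u=1_u$. Replacing one of them by 1 minus the sum of the others, we may assume that $\sum_u\ell_u=1$.

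Put $g_u=\kappa\ell_u$, so that $\sum_ug_u=1$. For each cell $F$ of dataset $k$, equation (1) in the two models gives
$$\langle g_u,1_Fx_{kj}\rangle=\mathbb E_k[W_{kj}\,\ell_u(Z)\,1\{U\in F\}]=1_F(u)\,x'_{kj}(u).\tag{10}$$
Hence $g_u\in\mathcal N_u$. Summing over $F$ gives $x'_{kj}(u)=\langle g_u,x_{kj}\rangle$. Under the stated condition, every term of (9) vanishes.

**Step 3. Necessity.** Let $P$ be interior. Fix $u$ and $h\in\mathcal N_u$. All three forms vanish at $1_u$, so we may assume that $h(u)=0$. For small $t$, put
$$g_u=1_u+th,\qquad g_{u'}=\{1-th(u')\}1_{u'}\quad(u'\ne u).$$
Each $g_{u'}$ lies in $\mathcal N_{u'}$, and these functions sum to 1. Let $G$ be the matrix with these rows, and let $Q$ be the matrix with entries $Q(z,u')=\kappa(z\mid u')$. Define
$$x'_{kj}=Gx_{kj},\qquad Q'=QG^{-1}.$$
The columns of $G$ sum to 1. Thus, for small $t$, the matrix $Q'$ is a positive kernel of full column rank, and each $x'_{k1}$ is a positive probability vector. The definition of the spaces $\mathcal N_{u'}$ gives $G(1_Fx_{kj})=1_Fx'_{kj}$ for every cell $F$ of dataset $k$. Therefore
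$$Q'(1_Fx'_{kj})=Q(1_Fx_{kj}).\tag{11}$$

We now realize these moments by a model. Regard $W_{kj}$ as a function on $\Xi_k$, averaging over $T$ in the RCT. By linear independence, choose $\zeta_{kj}$ with $\sum_\xi W_{ki}(\xi)\zeta_{kj}(\xi)=1\{i=j\}$. Set
$$P'_k(u',z,\xi)=P_k(u',z,\xi)+\sum_j\big\{Q'(z,u')x'_{kj}(u')-Q(z,u')x_{kj}(u')\big\}\zeta_{kj}(\xi),\tag{12}$$
and keep the RCT's independent treatment assignment. For small $t$ this is positive, and
$$\mathbb E'_k[W_{kj}1\{U=u',Z=z\}]=Q'(z,u')x'_{kj}(u').$$
Thus $P_k'$ is a probability law satisfying the shadow and exclusion conditions. By (11), the law of $(U_{I_k},Z,\xi)$ is unchanged, and hence so is the observed law.

It remains to restore Assumption 2.4. For each $(u',z)$, the conditional effect in the target population differs from $v'(u')/p'(u')$ by $O(t)$. Move $O(t)$ mass between the two points of $\Xi_O$ that have the same $V_O$ and different effects. This removes the discrepancy and leaves the law of $(U,Z,V_O)$ unchanged.

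We now have a model with the same observed laws. By (9),
$$\tau'-\tau=\frac{t^2\beta_u(h)\gamma_u(h)}{p(u)+t\,\mathbb E_R[h(U)]}-t\,\delta_u(h).$$
Identification forces this to vanish for all small $t$. Hence $\delta_u(h)=0$ and $\beta_u(h)\gamma_u(h)=0$ for every $h\in\mathcal N_u$. A vector space is not the union of two proper subspaces, so one of $\beta_u$ and $\gamma_u$ vanishes on all of $\mathcal N_u$. $\square$

## G. Proof of Corollary 4.3

**Part 1.** We have $1_{u'}\in\mathcal N_u$ and $\delta_u(1_{u'})\ne0$.

**Part 2.** Construction (12) with $Q'=Q$, followed by the same adjustment of the target effect, realizes every nearby normalized array. The arrays of interior models therefore form an open subset of $\{\sum p=\sum q=1\}$, so the statement is not vacuous.

We use the following fact (Hall, 1935; Edmonds, 1967). Suppose that the nonzero entries of a matrix are distinct indeterminates. Its columns are linearly independent for almost all values if and only if every set of $c$ columns has nonzero entries in at least $c$ rows.

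Let $M_u$ be the matrix of the equations defining $\mathcal N_u$, with the zero column $u$ removed. Its nonzero entries are distinct coordinates of the array. Each minor is homogeneous in $p$ and in $q$ separately, so the normalization does not affect whether it is identically zero.

Suppose that $S\ni u$ contains $i$ values of $A$ and $j$ values of $B$. The columns $S\setminus\{u\}$ then meet exactly
$$\rho(S)=r(i-1)+s(j-1)$$
rows. Inequality (6) is equivalent to $\rho(\mathcal U)\ge|\mathcal U|-1$.

*Suppose that (6) holds.* The function $r(i-1)+s(j-1)-(ij-1)$ is affine in each argument. It is nonnegative at the four corners of $[1,m_A]\times[1,m_B]$, and hence throughout that rectangle. Since $|S|\le ij$, we get $\rho(S)\ge|S|-1$ for all nonempty $S$. For almost every array, every $M_u$ therefore has independent columns. Then $\mathcal N_u=\operatorname{span}(1_u)$, and Theorem 4.2 applies.

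*Suppose that (6) fails.* Choose a minimal nonempty $S$ with $\rho(S)<|S|-1$. Two distinct points $u,u^*\in S$ share their value of $A$, since otherwise $\rho(S)\ge|S|-1$.

By minimality, the $|S|-2$ columns $S\setminus\{u,u^*\}$ of $M_u$ are independent for almost every array. The columns $S\setminus\{u\}$ meet at most $|S|-2$ rows. There is therefore a unique $h\in\mathcal N_u$ supported on $S\setminus\{u\}$ with $h(u^*)=1$, and it depends only on $M_u$.

The coordinate $v(u^*)$ does not occur in $M_u$, because $u$ and $u^*$ lie in the same RCT cell. As a function of this coordinate, $\delta_u(h)$ is affine with slope $w(u^*)-w(u)$, which is nonzero almost everywhere. By Fubini's theorem, $\delta_u(h)\ne0$ for almost every array. Theorem 4.2 shows that $\tau$ is not identified. $\square$

## H. Proof of Theorem 5.1

Here $\kappa$ is an invertible square matrix, and $\ell_u=\kappa^{-1}1_u$ solves the population version of Stage I.

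Any solution of the homogeneous system has $\kappa\ell_u\in\mathcal N_u$, so $\kappa\ell_u=c_u1_u$ for some constants $c_u$. The equation $\sum_u\ell_u=0$ forces every $c_u$ to vanish, and hence $\ell=0$. The population system therefore has full column rank. Its least-squares solution is a smooth function of the coefficients near their true values.

At the true $\ell_u$, the three expectations in Stage II are $q(u)$, $v(u)$ and $p(u)>0$. With probability tending to one, $\hat\tau$ is thus a smooth function of finitely many sample means, and this function equals $\tau$ at their expectations. The central limit theorem and the delta method complete the proof. $\square$
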